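# Undoing Truncation: Efficient Sampling of Boolean Product Distributions and Bayesian Networks from Truncated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether truncated samples from a high-dimensional discrete distribution can be turned into untruncated ones. The distribution is a balanced Bayesian network on $\{0,1\}^d$ with a known graph and unknown parameters, for instance a Boolean product distribution. It is observed only on an arbitrary set $S$ of mass at least $\alpha$, given by a membership oracle.

We generate $n$ samples from the original distribution, up to a small total variation error, from $O(n\log(e/\alpha)/\lambda)$ truncated samples plus an additive term that grows with the dimension only as $\log^2 d$. Here $\lambda$ is the least eigenvalue of the Fisher information of the truncated model. The sampler thus works with far fewer samples than learning requires, and it transfers every learning or testing algorithm to truncated data. For product distributions and all decomposable networks, the additive term is polylogarithmic in $1/\alpha$ and the running time is polynomial in all parameters. For arbitrary graphs, we assume global identifiability and obtain polynomial time for constant $\alpha$ and $\lambda$.

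The rate is optimal up to the factor $\log(e/\alpha)$ for every balanced network and every truncation set. We also show that fatness, the condition proposed for this task by Fotakis, Kalavasis and Tzamos (COLT 2020), is neither necessary nor sufficient for a small overhead.

## 1 Introduction

A sample is truncated when observations outside some set $S$ are discarded without a trace. Eligibility rules in medical studies, detection limits and survivorship all produce such data, and methods for correcting the resulting bias go back to Galton, Pearson and Fisher.

Efficient high-dimensional methods are more recent. They cover Gaussians [DGTZ18], exponential families [LWZ23] and some unknown truncation sets [KTZ19, LMZ24]. Each solves a particular estimation problem, so each new statistical task calls for a new algorithm.

Fotakis, Kalavasis and Tzamos [FKT20], who began the study of the discrete case, proposed a more ambitious goal. If truncated samples can be converted into samples from the original distribution, then all tasks are solved at once. They gave a sampler for Boolean product distributions whose truncation is *fat*, meaning that each coordinate can often be flipped without leaving $S$. For other sets they gave an estimator with exponential dependence on an anti-concentration parameter. They asked whether that dependence can be made polynomial, and whether identity can be tested without learning.

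The conversion problem has in fact remained open even for fat sets, because the coordinates produced by their sampler are not independent (Section 4). We solve it without fatness, and for models whose coordinates are themselves dependent.

**Our Setting.** The unknown distribution $\mathcal D$ is a Bayesian network over $\{0,1\}^d$ on a known graph. We receive samples from $\mathcal D$ conditioned on $S$, and we may query membership in $S$. We must output $n$ points whose joint law is within total variation distance $\delta$ of $\mathcal D^{\otimes n}$. Learning the parameters and then sampling from the estimate would take order $nd$ truncated samples. We want order $n$.

**Our Contributions.** We make three assumptions, stated formally in Section 2.

- **Balance.** Each configuration of a node and its parents has probability at least $b$, before and after truncation.
- **Mass.** $\mathcal D(S)\ge\alpha$.
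- **Information.** The Fisher information of a truncated sample is at least $\lambda$ in every direction. For a product distribution, this says that the truncated covariance is at least $\lambda I$.

In this introduction, $b$ and $\delta$ are constants. Our first result covers *decomposable* networks. These include product distributions, Markov chains, Ising models on trees, and positive Markov random fields on chordal graphs.

**Informal Theorem 1.** *For a decomposable network, we can generate $n$ untruncated samples from*
$$O\big(n\log(e/\alpha)/\lambda\big)+\mathrm{poly}\big(\log(e/\alpha),1/\lambda\big)\cdot\log^2 d$$
*truncated samples, in time $\mathrm{poly}(n,d,1/\alpha,1/\lambda)$.*

The sample overhead stays polylogarithmic even if only a $1/\mathrm{poly}(d)$ fraction of the population survives, provided that $\lambda$ is constant. For product distributions, balance follows from the other two assumptions with $b=\alpha\lambda$. Both questions of [FKT20] above then have positive answers (Corollary 1).

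For a general graph the likelihood need not be concave, and local information need not identify the parameters. We add a global identifiability condition and obtain the same rate.

**Informal Theorem 2.** *For a globally identifiable network on any graph, $O(n\log(e/\alpha)/\lambda)+\mathrm{poly}(1/\alpha,1/\lambda)\log^2d$ truncated samples suffice. The running time is polynomial for constant $\alpha$ and $\lambda$.*

We complement these results with lower bounds that hold regardless of running time.

**Informal Theorem 3.** *For every balanced network and every $S$, a sampler needs $\Omega(n/\lambda)$ truncated samples as $n\to\infty$, where $\lambda$ is the least eigenvalue of the Fisher information. Some polynomial dependence on $\log(1/\alpha)$ is necessary. There is a $1/4$-fat truncation for which $\Omega(nd)$ samples are necessary.*

Classical asymptotics suggest a rate of $1/\lambda$ when $d$ is fixed and $n\to\infty$. The point of our upper bounds is that nearly this rate holds already when $n$ is polylogarithmic in $d$.

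The sampler has two parts. First, it subsamples the data separately for each entry of the conditional probability table. This removes the dependence created by $S$, but leaves a network with a biased table $\mu$ in place of the true table $p$. Second, it corrects the bias by random bit flips.

The second part needs $p-\mu$ in Euclidean norm. With fewer than $d$ samples, neither $p$ nor $\mu$ can be estimated accurately in that norm. Our main technical result is that their difference can be: the errors of the maximum likelihood table and of the empirical table cancel, up to a remainder whose leading term does not depend on $d$. The reason is that the mass of $S$ is a multilinear polynomial in the table, the bulk of the sampling error is a martingale difference sequence, and such polynomials barely respond to such noise.

**Related Work.** The closest work is [FKT20]. Chauhan and Panageas [CP26] improve its estimation bounds under fatness and extend them to flips of several coordinates. They need no mass assumption, but they require local connectivity of $S$ and address only parameter estimation. Canonne, Gouleakis, Wang and Yang [CGWY25] test a Gaussian mean from $O(\sqrt d)$ truncated samples, and [BDNP21] estimates sparse Gaussian graphical models. Graphical criteria for recovery from selection bias [BTP14] concern identification from the exact biased distribution. We know of no earlier sampler with dimension-free overhead for truncated product distributions or Bayesian networks.

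Our goal is an algorithmic version of Le Cam's comparison of experiments [LC64], and we borrow several ideas. Coordinatewise shuffling is used for sample amplification in [AGH+22], and expansions of permutation mixtures in symmetric polynomials appear in [HN24]. Lemma 1 is Marton's chain rule argument [Mar86]. The balance condition follows [CDKS17], and the score vector is used for robust learning in [ChDKS18]. Projected stochastic gradient descent (PSGD) with rejection sampling comes from [DGTZ18], and projection onto a sublevel set of the untruncated likelihood comes from [LWZ23].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. Logarithms are natural.

**Bayesian Networks.** Let $G$ be a directed acyclic graph on $[d]$ with parent sets $\mathrm{pa}(i)\subseteq[i-1]$. It is *decomposable* if the parents of every node are pairwise adjacent.

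List the pairs $(i,a)$ with $a\in\{0,1\}^{\mathrm{pa}(i)}$ as $k=1,\dots,K$, in nondecreasing order of $i$. For $k=(i,a)$, put $i(k)=i$ and $A_k(x)=\mathbf 1\{x_{\mathrm{pa}(i)}=a\}$.

A *table* $q\in[0,1]^K$ defines a distribution $\mathcal D_q$ as follows. Draw independent coins $\omega_k\sim\mathrm{Be}(q_k)$, and for $i=1,\dots,d$ set $x_i=\omega_{(i,x_{\mathrm{pa}(i)})}$. We call the result $x(\omega)$. The *logits* of $q$ are $z_k=\log\frac{q_k}{1-q_k}$. The empty graph gives the product distributions, with $K=d$.

**Truncated Bayesian Networks.** For $S\subseteq\{0,1\}^d$, let $f(q)=\mathcal D_q(S)$, and let $\mathcal D_{q,S}$ be $\mathcal D_q$ conditioned on $S$. The true table is $p$, and $Q=\mathcal D_{p,S}$. Define
$$\pi_k=\mathbb E_QA_k,\qquad \mu_k=Q(x_{i(k)}=1\mid A_k=1),\qquad \Delta=p-\mu .$$
The score $s(x;q)=\nabla_z\log\mathcal D_q(x)$ has entries $A_k(x)(x_{i(k)}-q_k)$. Put $s=s(x;p)$. The Fisher information of the truncated model is $J=\mathrm{Cov}_Q(s)$.

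**Assumption 1.** For all $k$ and $c\in\{0,1\}$, the event $\{A_k=1,\ x_{i(k)}=c\}$ has probability at least $b$ under both $\mathcal D_p$ and $Q$.

**Assumption 2.** $f(p)\ge\alpha$. We write $L=\log(e/\alpha)$.

**Assumption 3.** $J\succeq\lambda I$, where $0<\lambda\le1$.

Assumption 1 gives $p_k,\mu_k\in[b,1-b]$, $\pi_k\ge2b$, $\pi_k\mu_k(1-\mu_k)\ge b/2$ and $K\le d/(2b)$.

**Notions of Distance.** We use Pinsker's inequality $D_{TV}^2\le D_{KL}/2$ and the bound $D_{KL}\le\chi^2$. The divergence between two Bernoulli distributions is denoted by $\mathrm{kl}$. It satisfies $2(a-c)^2\le\mathrm{kl}(a,c)\le\frac{(a-c)^2}{c(1-c)}$.

**Revealing the Data in Order.** Let $t_k(x)=Q(x_{i(k)}=1\mid x_1,\dots,x_{i(k)-1})$, so that $\mathbb E_Q[t_k\mid A_k=1]=\mu_k$.

**Lemma 1.** *We have*
$$\sum_k\mathbb E_Q\big[A_k(t_k-p_k)^2\big]=\sum_k\pi_k\big(\mathrm{Var}_Q(t_k\mid A_k=1)+\Delta_k^2\big)\le L/2 .$$
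*In particular, $\|\Delta\|^2\le L/(4b)$.*

*Proof.* By the chain rule, $\sum_k\mathbb E_Q[A_k\,\mathrm{kl}(t_k,p_k)]=D_{KL}(Q\|\mathcal D_p)=\log(1/f(p))\le L$. Now use $\mathrm{kl}(a,c)\ge2(a-c)^2$. ∎

For independent $x^1,\dots,x^m\sim Q$, let $\mathcal F_k$ be generated by the values $A_{k'}(x^j)x^j_{i(k')}$ with $k'\le k$ and $j\le m$. Then $\mathcal F_{k-1}$ determines all coordinates before $i(k)$, and hence all $A_k(x^j)$ and $t_k(x^j)$. It reveals nothing more about a sample with $A_k(x^j)=1$. This gives the following.

**Fact 1.** *Given $\mathcal F_{k-1}$, the bits $x^j_{i(k)}$ with $A_k(x^j)=1$ are independent, with laws $\mathrm{Be}(t_k(x^j))$.*

**Conventions.** Algorithms are given $G,b,\alpha,\lambda$ and the oracle. Running times count real arithmetic operations and oracle calls. We treat explicit convex programs, root finding and eigendecompositions as exactly solvable in polynomial time.

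We put $B=L/(b\lambda\delta)\ge 2$, where $\delta\in(0,1)$ is the target error. The notation $O^*(\cdot)$ hides a factor $B^{O(1)}$. It never hides a dependence on $d$, $K$, $m$ or $n$.

## 3 Sampling from a Bayesian Network using Truncated Samples

Given $m$ samples, let $\hat\pi_k$ be the fraction with $A_k=1$, and let $\hat\mu_k$ be the fraction of those with $x_{i(k)}=1$.

> **Algorithm 1.** Generating $n$ samples from $2m$ truncated samples.
>
> 1. From $m$ samples, compute $\hat\mu$ and an approximate maximum likelihood table $\hat q$ (Proposition 1).
> 2. Draw $m$ fresh samples. Independently for each $k$, choose a uniformly random ordered list of $n$ distinct samples among those with $A_k=1$. Record their $i(k)$-th bits as $\omega_k^{1},\dots,\omega_k^{n}$.
> 3. If $\hat q_k\ge\hat\mu_k$, change each $0$ among these bits to $1$ with probability $\frac{\hat q_k-\hat\mu_k}{1-\hat\mu_k}$. Otherwise, change each $1$ to $0$ with probability $\frac{\hat\mu_k-\hat q_k}{\hat\mu_k}$. All changes are independent.
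> 4. Return $x(\omega^1),\dots,x(\omega^n)$.
>
> If a step is undefined or exceeds its time budget, return arbitrary points.

**Theorem 1.** *Let $G$ be decomposable, and let Assumptions 1–3 hold. With*
$$m=b^{-O(1)}\,\frac{nL}{\lambda\delta^2}+\Big(\frac{L}{b\lambda\delta}\Big)^{O(1)}\log^2(2K),$$
*the output of Algorithm 1 is within total variation distance $\delta$ of $\mathcal D_p^{\otimes n}$. The running time is $\mathrm{poly}(K,n,1/\alpha,1/\lambda,1/b,1/\delta)$.*

No sampler can serve two distant tables that have the same truncation. For general graphs we exclude this by a global version of Assumption 3.

**Assumption 4.** $D_{KL}(Q\|\mathcal D_{q,S})\ge\lambda\min\{1,\|q-p\|^2\}$ for all $q\in[b/4,1-b/4]^K$ with $f(q)\ge\alpha/8$.

**Theorem 2.** *Let $G$ be arbitrary, and let Assumptions 1–4 hold with $b$ constant. The guarantee of Theorem 1 on the output holds with*
$$m=O\Big(\frac{nL}{\lambda\delta^2}\Big)+\mathrm{poly}\Big(\frac1{\alpha\lambda\delta}\Big)\log^2(2K),$$
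*in time $\mathrm{poly}(K,n,1/\delta)\cdot\exp(\mathrm{poly}(1/(\alpha\lambda)))$. The constants and exponents may depend on $b$.*

### 3.1 Removing the Dependence

Step 2 does not use the oracle. It produces almost independent coins with biases $\mu$.

**Lemma 2.** *If $m\ge2n/b$, the array recorded in Step 2 is within total variation distance $Ke^{-bm/4}+\sqrt{nL/(b^2m)}$ of $\bigotimes_k\mathrm{Be}(\mu_k)^{\otimes n}$.*

*Proof.* Call the samples with $A_k=1$ the $k$-th pool, and let $M_k$ be its size. Since $\pi_k\ge2b$, Chernoff's bound gives $\Pr[M_k<bm]\le e^{-bm/4}$. For the analysis, whenever $M_k<bm$, replace $\Omega_k=(\omega_k^1,\dots,\omega_k^n)$ by fresh $\mathrm{Be}(\mu_k)$ bits. This accounts for the first term.

By the chain rule and convexity, the KL divergence of the modified array from the product law is at most $\sum_k\mathbb E\chi_k^2$. Here $\chi_k^2$ is the $\chi^2$ divergence from $\mathrm{Be}(\mu_k)^{\otimes n}$ of the law of $\Omega_k$ given $\mathcal F_{k-1}$ and $\Omega_1,\dots,\Omega_{k-1}$.

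Suppose that $M_k\ge bm$. Put $\sigma^2=\mu_k(1-\mu_k)$ and $a_j=(t_k(x^j)-\mu_k)/\sigma$. By Fact 1, the conditional law has density
$$y\mapsto\mathbb E_{j_1,\dots,j_n}\prod_{l=1}^n\Big(1+a_{j_l}\frac{y_l-\mu_k}{\sigma}\Big)$$
with respect to $\mathrm{Be}(\mu_k)^{\otimes n}$, where $j_1,\dots,j_n$ is the random list.

The products of the functions $(y_l-\mu_k)/\sigma$ are orthonormal. In this basis, each coefficient of degree $r$ is the average of $\prod_{j\in T}a_j$ over the $r$-subsets $T$ of the pool.

Given only which samples form the pool, the $a_j$ are independent and centered, with variance $\nu_k=\mathrm{Var}_Q(t_k\mid A_k=1)/\sigma^2\le1$. Therefore
$$\mathbb E[\chi_k^2\mid\text{pool}]=\sum_{r=1}^n\frac{\binom nr}{\binom{M_k}r}\nu_k^r\le\sum_{r\ge1}\Big(\frac{n\nu_k}{M_k}\Big)^r\le\frac{2n\nu_k}{bm}.$$
Lemma 1 and $\pi_k\mu_k(1-\mu_k)\ge b/2$ give $\sum_k\nu_k\le L/b$. Pinsker's inequality finishes the proof. ∎

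### 3.2 Removing the Bias

The next proposition is the core of the paper. We prove it in Sections 5 and 6.

**Proposition 1.** *In the setting of Theorem 1, let $m\ge B^C\log(2K)$ for a large absolute constant $C$. In the setting of Theorem 2, let $m\ge(B/\alpha)^{C}\log(2K)$ for a large $C=C(b)$. Within the respective time bound, with $m$ in place of $n$, Step 1 can compute a table $\hat q$ with the following property. There is an event $\mathcal E$ of probability $1-O(\delta)$ on which $\min_k\hat\pi_k\ge b$ and $\|\hat\mu-\mu\|_\infty\le b/2$, and*
$$\mathbb E\big[\|\hat q-\hat\mu-\Delta\|\,\mathbf 1_{\mathcal E}\big]\le b^{-O(1)}\sqrt{\frac L{\lambda m}}+O^*\Big(\frac{\log(2K)}m\Big).\tag{3.1}$$

*Proof of Theorems 1 and 2.* The array of Step 2 is independent of Step 1. By Lemma 2, we may replace it by independent $\mathrm{Be}(\mu_k)$ coins at a cost of $O(\delta)$.

Condition on an outcome of Step 1 in $\mathcal E$. After Step 3, the coins are independent with biases
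$$p'_k=\mu_k+c_k(\hat q_k-\hat\mu_k),\qquad c_k\in\Big\{\frac{1-\mu_k}{1-\hat\mu_k},\ \frac{\mu_k}{\hat\mu_k}\Big\}.$$
Here $|c_k-1|\le2|\hat\mu_k-\mu_k|/b\le1$, so
$$\|p'-p\|\le2\|\hat q-\hat\mu-\Delta\|+\frac2b\Big(\sum_k\Delta_k^2(\hat\mu_k-\mu_k)^2\Big)^{1/2}.$$

The quantity $\hat\pi_k(\hat\mu_k-\mu_k)$ is an average of $m$ independent centered variables of variance at most $1/4$. By Lemma 1, the last term therefore has expectation at most $b^{-O(1)}\sqrt{L/m}$ on $\mathcal E$. So $\mathbb E[\|p'-p\|\mathbf 1_{\mathcal E}]$ also satisfies a bound of the form (3.1).

By Pinsker's inequality, arrays of coins with biases $p'$ and $p$ are within total variation distance $\sqrt{n/b}\,\|p'-p\|$. Step 4 maps the latter array to $\mathcal D_p^{\otimes n}$. The total error is thus at most
$$O(\delta)+b^{-O(1)}\sqrt{\frac{nL}{\lambda m}}+O^*\Big(\frac{\sqrt n\log(2K)}m\Big).$$
Our choice of $m$ makes this $O(\delta)$. For the last term, use $m\ge n+B^{2C}\log^2(2K)\ge B^C\sqrt n\log(2K)$. Finally, rescale $\delta$ by a constant. ∎

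### 3.3 Learning and Testing with Truncated Samples

Any procedure that uses $n$ samples from $\mathcal D_p$ can be run on the output of Algorithm 1, and its success probability drops by at most $\delta$. We give some examples, each with success probability $2/3$ and accuracy $\varepsilon\in(0,1)$.

**Corollary 1 (Product Distributions).** *Let $\mathcal D_p$ be a product distribution with $\mathcal D_p(S)\ge\alpha$ and $\mathrm{Cov}_Q(x)\succeq\lambda I$. For some $P=\mathrm{poly}(1/(\alpha\lambda))$, the following can be done in time $\mathrm{poly}(d,P,1/\varepsilon)$:*

1. *testing identity to a given product distribution, with $P\sqrt d/\varepsilon^2$ truncated samples;*
2. *estimating $p$ within $\varepsilon$ in $\ell_\infty$, with $P(\log(2d)/\varepsilon^2+\log^2(2d))$ truncated samples;*
3. *estimating the logits within $\varepsilon$ in $\ell_2$, with $Pd/\varepsilon^2$ truncated samples.*

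*Proof.* We have $Q(x_i=c)\ge\mathrm{Var}_Q(x_i)\ge\lambda$, and so $\mathcal D_p(x_i=c)\ge\alpha\lambda$. Apply Theorem 1 with $b=\alpha\lambda$ and a small constant $\delta$. Then use the $O(\sqrt d/\varepsilon^2)$-sample identity tester of [CDKS17] for the first item, and the empirical mean for the others. ∎

The anti-concentration assumption of [FKT20] with parameter $\lambda_0$ implies $\mathrm{Cov}_Q(x)\succeq\lambda_0^3I$. Corollary 1 therefore applies under their hypotheses.

For networks of constant balance on a known graph of bounded in-degree, $O(\sqrt d/\varepsilon^2)$ samples suffice for identity and closeness testing, and $\widetilde O(d/\varepsilon^2)$ suffice for learning in total variation distance [CDKS17]. Theorems 1 and 2 give the following.

**Corollary 2 (Bayesian Networks).** *In the setting of Theorem 1 or 2 with constant $b,\alpha,\lambda$, these three tasks can be solved in polynomial time from truncated samples, with the same sample bounds. In closeness testing, the two networks may be truncated by different sets.*

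## 4 Sampling from Truncated Data: Necessary Conditions

In this section, an *$(N,n)$-sampler* for a class of tables is any randomized map that sends $\mathcal D_{q,S}^{\otimes N}$ to within total variation distance $1/10$ of $\mathcal D_q^{\otimes n}$, for every $q$ in the class. It may know $S$ completely.

Suppose that two tables $p,q$ in the class satisfy $D_{TV}(\mathcal D_p^{\otimes n},\mathcal D_q^{\otimes n})\ge0.9$. Then the two inputs must be at distance at least $0.7$, and Pinsker's inequality gives
$$N\cdot D_{KL}(\mathcal D_{p,S}\|\mathcal D_{q,S})\ge0.98.\tag{4.1}$$

**Theorem 3.**

1. *Fix $G$, $S$ and $p$ satisfying Assumption 1, and fix a neighborhood of $p$. Any sequence of $(N_n,n)$-samplers for this neighborhood has $\liminf N_n/n\ge b/(25\lambda_{\min}(J))$.*
2. *Let $d$ be a large multiple of $4$, and let $S=\{x:\sum_ix_i\le d/4\}$. Consider the product distributions whose logits all equal some $z\in[0,1]$. Their truncations are $1/4$-fat: flipping any given coordinate of a sample stays in $S$ with probability at least $1/4$. Yet an $(N,n)$-sampler needs $N=\Omega(nd)$, and testing uniformity at a small distance $\varepsilon$ needs $\Omega(d/\varepsilon^2)$ truncated samples.*
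3. *For arbitrarily large $L$, there are a set $S$ and a class of product distributions satisfying Assumptions 1–3, with $b$ and $\lambda$ absolute constants, for which an $(N,1)$-sampler needs $N=\Omega(\sqrt{L/\log L})$.*

*Proof.* (1) Obtain $q$ by moving the logits of $p$ a distance $h=\sqrt{48/(bn)}$ along a least eigenvector of $J$. The Fisher information of $\mathcal D_p$ is diagonal, with entries $\mathcal D_p(A_k=1)\,p_k(1-p_k)\ge b/2$. So the Hellinger affinity of $\mathcal D_p^{\otimes n}$ and $\mathcal D_q^{\otimes n}$ is at most
$$\exp\big(-(1-o(1))\,nbh^2/16\big)=e^{-3+o(1)}<0.1 .$$
Meanwhile, $D_{KL}(Q\|\mathcal D_{q,S})=(\lambda_{\min}(J)+o(1))h^2/2$. Apply (4.1).

(2) Let $Q_z$ be the truncated law, and let $j=d/4-\sum_ix_i$. If $j\ge1$, every flip stays in $S$. Given $j=0$, a given coordinate equals $1$ with probability $1/4$. This proves fatness.

For $z\ge0$,
$$\frac{Q_z(j=r+1)}{Q_z(j=r)}=e^{-z}\,\frac{d/4-r}{3d/4+r+1}\le\frac13 .$$
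Hence $\mathrm{Var}_{Q_z}(j)\le\sum_rr^23^{-r}=3/2$. This variance is the second derivative of the log-partition function, so $D_{KL}(Q_0\|Q_z)\le3z^2/4$.

Take $z=C/\sqrt{nd}$ for a large constant $C$. The total number of ones separates the two untruncated $n$-sample laws, and (4.1) gives $N=\Omega(nd)$. For testing, take $z=C\varepsilon/\sqrt d$. The untruncated law is then $\varepsilon$-far from uniform, while the truncated laws have divergence $O(\varepsilon^2/d)$.

(3) Let $d=2^r-1$, and use $\pm1$ coordinates indexed by the nonzero $a\in\mathbb F_2^r$. Let $S$ consist of the Hadamard codewords $c_u=((-1)^{\langle u,a\rangle})_a$ for $u\in\mathbb F_2^r$.

Split the indices $u$ into pairs. Choose $\theta_u=\pm20$ with opposite signs within each pair, and put $h=\frac1{d+1}\sum_u\theta_uc_u$. Then $\langle h,c_u\rangle=\theta_u$ and $\|h\|=20$. Consider the product distribution proportional to $e^{\langle h,y\rangle}$.

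Its truncation gives $c_u$ probability $e^{\theta_u}/((d+1)\cosh20)$. This dominates a constant multiple of the uniform law on $S$, whose coordinates are unbiased and pairwise independent. So $b$ and $\lambda$ are constants. The mass of $S$ is $\Theta(d2^{-d})$, so $L=\Theta(d)$.

Under the untruncated law, $\langle h,y\rangle$ has mean $\sum_ah_a\tanh h_a\ge20\tanh20$, and its variance is at most its mean. Also $|\mathbb E\langle c_u,y\rangle|\le20\sqrt d$. By the inequalities of Chebyshev and Hoeffding, the event
$$\langle h,y\rangle>1\quad\text{and}\quad\max_u|\langle c_u,y\rangle|\le C\sqrt{d\log d}$$
has probability at least $0.9$.

Now choose the signs of the pairs uniformly at random, and let $y$ be the output of the sampler. Given the input and $y$, the signs of the pairs not seen in the input remain uniform. Their contribution to $\langle h,y\rangle$ is therefore symmetric. If the second condition above holds, the seen pairs contribute at most $40NC\sqrt{d\log d}/(d+1)$. This is at most $1$ when $N\le c\sqrt{d/\log d}$ for a small constant $c$. The event then has probability at most $1/2$ on average over $\theta$, so the sampler fails for some $\theta$. ∎

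Part 2 shows that Theorem 1 and Corollary 2 of [FKT20], in the numbering of the arXiv version, do not hold as stated. Their bounds concern expected sample sizes, to which Part 2 extends by Markov's inequality. The gap in the proof is that one truncated sample supplies several output coordinates, which need not be independent. For $S=\{00,01,10\}$, their algorithm returns only $00$ or $11$. Their coordinatewise estimator is unaffected.

Fatness does suffice when combined with mass. Suppose that a product distribution of constant balance has a $\gamma$-fat truncation of mass $\alpha$, and let $w$ be a unit vector. Conditioning on all coordinates but one gives $\mathrm{Var}_Q\langle w,x\rangle=\Omega(\gamma\|w\|_\infty^2)$. If instead $\|w\|_\infty\le c\alpha$, the Berry–Esseen theorem shows that $\langle w,x\rangle$ lies in any interval of length $c\alpha$ with $Q$-probability at most $1/2$. So Theorem 1 applies with $\lambda=\Omega(\gamma\alpha^2)$.

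Fatness is not necessary. For $d\ge3$, the uniform distribution truncated by parity allows no single flip, yet it has $\alpha=1/2$ and $\lambda=1/4$.

## 5 Maximum Likelihood with Few Samples: Theoretical Analysis

We turn to Proposition 1. This section holds for every graph and uses only Assumptions 1–3. Put
$$\eta=\sqrt{\log(2K)/m},$$
which we may take to be smaller than any fixed power of $1/B$. The argument has four steps.

- **Fisher information.** $J$ is close to a diagonal matrix in Frobenius norm (Section 5.1).
- **Stability of the mass.** $f$ and its derivatives are insensitive to martingale noise (Section 5.2).
- **Sampling error.** The empirical error is such a noise plus a short vector (Section 5.3).
- **Local minimizer.** The negative log-likelihood has a stationary point close to $\hat\mu+\Delta$ (Section 5.4).

Let $W=\mathrm{diag}(\pi)$, $\hat W=\mathrm{diag}(\hat\pi)$, $V(q)=\mathrm{diag}(q_k(1-q_k))$ and $V=V(p)$. Up to an additive constant, the average negative log-likelihood of the $m$ samples is
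$$\ell(q)=\ell_0(q)+\log f(q),\qquad\ell_0(q)=\sum_k\hat\pi_k\,\mathrm{kl}(\hat\mu_k,q_k).$$
Define $\Gamma(q)=V(q)\nabla f(q)/f(q)$, and let $D\Gamma$ be its Jacobian in $q$. In logit coordinates,
$$\nabla_z\ell=\hat W(q-\hat\mu)+\Gamma(q),\qquad\nabla_z^2\ell=\big(\hat W+D\Gamma(q)\big)V(q).\tag{5.1}$$
Differentiating $\log\sum_{x\in S}\mathcal D_q(x)$ in $z$ gives $\Gamma(q)=\mathbb E_{\mathcal D_{q,S}}s(x;q)$. Differentiating again at $p$ gives the Hessian $J-WV$. With $H=D\Gamma(p)$, we obtain
$$\Gamma(p)=\mathbb E_Qs=-W\Delta,\qquad(W+H)V=J.\tag{5.2}$$

### 5.1 The Fisher Information is Almost Diagonal

**Lemma 3.** *We have $\|J-WV\|_F\le2L$ and $\|(J-WV)J^{-1/2}\|_F\le2\sqrt{L/\lambda}$. In particular, $\|H\|_F\le4L/b$.*

*Proof.* Write $X=s-\mathbb E_Qs=Z+U$, where
$$Z_k=A_k(x_{i(k)}-t_k),\qquad U_k=A_k(t_k-p_k)-\mathbb E_Q[A_k(t_k-p_k)].\tag{5.3}$$
Lemma 1 gives $\mathbb E\|U\|^2\le L/2$.

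The $Z_k$ are orthogonal by Fact 1. So $\Lambda=\mathbb EZZ^\top$ is diagonal, with entries $\mathbb E[A_kt_k(1-t_k)]\le1/4$. Since $t(1-t)$ is $1$-Lipschitz, Lemma 1 also gives $\|\Lambda-WV\|_F^2\le L/2$.

If $\mathbb EYY^\top\preceq cI$, then applying Cauchy–Schwarz to each row gives $\|\mathbb EUY^\top\|_F^2\le c\,\mathbb E\|U\|^2$. Now
$$J-\Lambda=\mathbb EUZ^\top+\mathbb EZU^\top+\mathbb EUU^\top=\mathbb EUX^\top+\mathbb EZU^\top .$$
The first expression gives $\|J-WV\|_F\le2\sqrt{L/2}+L/2\le2L$. The second, with $Y=J^{-1/2}X$ and $Y=Z$, gives
$$\|(J-WV)J^{-1/2}\|_F\le\sqrt{L/2}\,\Big(1+\frac1{2\sqrt\lambda}+\frac1{\sqrt\lambda}\Big)\le2\sqrt{L/\lambda}.$$
Finally, $H=(J-WV)V^{-1}$ and $V\succeq(b/2)I$. ∎

### 5.2 Stability of the Mass of the Truncation Set

For a multilinear polynomial $F(w)=\sum_{T\subseteq[K]}F_T\prod_{k\in T}w_k$ with coefficients in a Euclidean space, define
$$\|F\|_\rho^2=\sum_T\rho^{2|T|}\|F_T\|^2 .$$
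By the coin construction, $f$ is the multilinear extension of the Boolean function $\varphi(\omega)=\mathbf 1\{x(\omega)\in S\}$. Under coins with biases $q$, the Fourier coefficient of $\varphi$ at $T$ is the corresponding coefficient of $f(q+\cdot)$ times $\prod_{k\in T}\sqrt{q_k(1-q_k)}$. So Parseval's identity gives
$$\|f(q+\cdot)\|_\sigma\le1\ \text{ and }\ \|\nabla f(q)\|\le1/\sigma\qquad\text{whenever }\min_kq_k(1-q_k)\ge\sigma^2.\tag{5.4}$$

The next bound is the reason that Theorem 1 is only polylogarithmic in $1/\alpha$.

**Lemma 4.** *Let $g(w)=f(p+w)/f(p)$ and $\rho_0=b/\sqrt{2L}$. Then $\|g\|_{\rho_0}\le e$.*

*Proof.* We use the general hypercontractivity theorem [O'D14, Chapter 10]. For independent bits with biases in $[b,1-b]$ and for $1<r\le2$, it implies
$$\sum_T\big(b(r-1)\big)^{|T|}\hat\varphi(T)^2\le\big(\mathbb E|\varphi|^r\big)^{2/r}.$$
Take $r=1+1/L$ and use $p_k(1-p_k)\ge b/2$. This gives $\|g\|_{\rho_0}\le f(p)^{1/r-1}=f(p)^{-1/(L+1)}\le e$. ∎

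Call a bounded random vector $\zeta\in\mathbb R^K$ a *$\tau$-noise* if its coordinates form a martingale difference sequence with conditional variances at most $\tau^2$. Its norm may be as large as $\tau\sqrt K$, but it moves a multilinear polynomial about as much as a vector of norm $\tau$ does.

**Lemma 5.** *Let $F$ be multilinear, let $\zeta$ be a $\tau$-noise, and let $R,\rho>0$.*

1. *For every $u$, $\|F(u)\|^2\le e^{\|u\|^2/\rho^2}\|F\|_\rho^2$.*
2. *$\mathbb E\sup_{\|u\|\le R}\|F(\zeta+u)\|^2\le e\,\|F\|_{R+\tau}^2$.*
3. *If $\tau\le\rho$, then $\mathbb E\sup_{\|u\|\le R}\|F(\zeta+u)-F(u)\|^2\le e^{R^2/\rho^2}(\tau/\rho)^2\|F\|_{2\rho}^2$.*

*Proof.* Part 1 follows from Cauchy–Schwarz and $\prod_k(1+u_k^2/\rho^2)\le e^{\|u\|^2/\rho^2}$.

Next, write $F=F_0+w_KF_1$, where $F_0$ and $F_1$ do not involve $w_K$. The martingale property gives $\mathbb E\|F(\zeta)\|^2\le\mathbb E\|F_0(\zeta)\|^2+\tau^2\,\mathbb E\|F_1(\zeta)\|^2$. By induction, $\mathbb E\|F(\zeta)\|^2\le\|F\|_\tau^2$.

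Apply this bound to each coefficient of the polynomial $u\mapsto F(\zeta+u)$. The binomial theorem yields
$$\mathbb E\|F(\zeta+\cdot)\|_\rho^2\le\sum_T(\rho^2+\tau^2)^{|T|}\|F_T\|^2 .$$
In the same way,
$$\mathbb E\|F(\zeta+\cdot)-F\|_\rho^2\le\sum_T\big((\rho^2+\tau^2)^{|T|}-\rho^{2|T|}\big)\|F_T\|^2 .$$
Part 2 follows from the first bound and Part 1 with $\rho=R$. Part 3 follows from the second bound, Part 1, and the inequality $(1+y)^r-1\le2^ry$ for $y\in[0,1]$. ∎

### 5.3 Decomposition of the Sampling Error

A bar denotes an average over the $m$ samples. Let $\xi=\bar s-\mathbb E_Qs$, so that $\mathbb E\xi\xi^\top=J/m$. Since $\bar s=\hat W(\hat\mu-p)$, equation (5.2) gives
$$\hat\mu-\mu=\hat W^{-1}\xi+\hat W^{-1}(\hat W-W)\Delta.\tag{5.5}$$
By Lemma 1,
$$\mathbb E\|(\hat W-W)\Delta\|^2\le\frac{\|\Delta\|^2}{4m}\le\frac L{16bm}.\tag{5.6}$$

**Lemma 6.** *There are an $O^*(\eta)$-noise $\zeta$ and an $O^*(\eta^2)$-noise $\zeta'$ such that, with probability $1-O(\delta)$, each of*
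$$\|\hat\pi-\pi\|_\infty,\qquad\|\zeta\|_\infty,\qquad\|\hat W^{-1}\xi-\zeta\|,\qquad\|\hat\mu-\mu-\zeta\|$$
*is $O^*(\eta)$, and $\|(\hat W^{-1}-W^{-1})\xi-\zeta'\|=O^*(\eta^2)$.*

*Proof.* Let $\eta_0=\sqrt{2\log(4K/\delta)/m}$. This is $O^*(\eta)$, and hence at most $b$. Recall $Z$ and $U$ from (5.3). If $|\hat\pi_k-\pi_k|\le\eta_0$, set
$$\zeta_k=\bar Z_k/\hat\pi_k,\qquad\zeta_k'=\bar Z_k\,(1/\hat\pi_k-1/\pi_k).$$
Otherwise set both to zero.

The multipliers of $\bar Z_k$ are $\mathcal F_{k-1}$-measurable, and their absolute values are at most $1/b$ and $\eta_0/b^2$. By Fact 1, $\bar Z_k$ has conditional mean zero and conditional variance at most $1/(4m)$. So $\zeta$ and $\zeta'$ are noises of the stated sizes.

Hoeffding's inequality gives $\|\hat\pi-\pi\|_\infty\le\eta_0$ and $\|\bar Z\|_\infty\le\eta_0$ with probability $1-\delta$. Also $\xi=\bar Z+\bar U$ and $\mathbb E\|\bar U\|^2\le L/(2m)$. By Markov's inequality and (5.6), both $\|\bar U\|$ and $\|(\hat W-W)\Delta\|$ are $O^*(\eta)$ with probability $1-2\delta$. All the claims now follow, using (5.5) for $\hat\mu-\mu$. ∎

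On this event, $\min_k\hat\pi_k\ge b$ and $\|\hat\mu-\mu\|_\infty=O^*(\eta)\le b/2$, as Proposition 1 requires.

### 5.4 The Local Minimizer

We first show that $\Gamma$ is almost linear along the noise, even though $\|\zeta\|$ may be very large.

**Lemma 7.** *Fix a deterministic radius $R_1=O^*(\eta)$. With probability $1-O(\delta)$, the following hold simultaneously for all $w=\zeta+u$.*

1. *If $\|u\|\le(b/L)^{C_1}$, where $C_1$ is a large absolute constant, then $f(p+w)\ge\alpha/2$ and*
$$\|D\Gamma(p+w)-H\|_{op}\le O^*(\eta)+(L/b)^{O(1)}\|u\|.$$
2. *If $\|u\|\le R_1$, then $\|\Gamma(p+w)-\Gamma(p)-Hw\|=O^*(\eta^2)$.*

*Proof.* Consider the multilinear map $\Phi=(g,\nabla g,\nabla^2g)$, with the Frobenius norm on the last component. Differentiating $r\le2$ times multiplies the weight of a monomial $T$ in $\|\cdot\|_\rho^2$ by at most $|T|^r\rho^{-2r}$. Halving $\rho$ absorbs the factor $|T|^r$. So Lemma 4 gives $\|\Phi\|_{\rho_0/2}\le(L/b)^{O(1)}$.

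Apply Lemma 5(3) to $\Phi$ with $R=\rho=\rho_0/4$, and apply Lemma 5(1) to $\Phi-\Phi(0)$ with $\rho=\|u\|$. By Markov's inequality, with probability $1-\delta$,
$$\|\Phi(w)-\Phi(0)\|\le O^*(\eta)+(L/b)^{O(1)}\|u\|\qquad\text{for all }\|u\|\le\rho_0/4.\tag{5.7}$$

The polynomial $\Phi(w)-\Phi(0)-D\Phi(0)w$ has only monomials of degree at least two. Its norm at a scale $\rho\le\rho_0/2$ is therefore at most $(2\rho/\rho_0)^2\|\Phi\|_{\rho_0/2}$. By Lemma 5(2), with probability $1-\delta$,
$$\|\Phi(w)-\Phi(0)-D\Phi(0)w\|=O^*(\eta^2)\qquad\text{for all }\|u\|\le R_1.\tag{5.8}$$

In the range of Part 1, the right side of (5.7) is at most $1/2$. Hence $g(w)\ge1/2$, which gives $f(p+w)\ge\alpha/2$.

Put $\gamma=\nabla g/g$, so that $D\gamma=\nabla^2g/g-\gamma\gamma^\top$. Both are smooth functions of $\Phi$, with first and second derivatives at most $(L/b)^{O(1)}$ on the ball of radius $1/2$ around $\Phi(0)$. So $\gamma$ and $D\gamma$ satisfy bounds of the form (5.7). By Taylor's theorem, $\gamma$ also satisfies a bound of the form (5.8).

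Finally, $\Gamma(p+w)=V(p+w)\gamma(w)$. With products of vectors taken coordinatewise,
$$D\Gamma(p+w)=V(p+w)D\gamma(w)+\mathrm{diag}\big((1-2p-2w)\gamma(w)\big),$$
$$\Gamma(p+w)-\Gamma(p)-Hw=V\big[\gamma(w)-\gamma(0)-D\gamma(0)w\big]+(1-2p)\,w\,\big(\gamma(w)-\gamma(0)\big)-w^2\gamma(w).$$
Both claims follow, since $\|w\|_\infty\le O^*(\eta)+\|u\|$ on the event of Lemma 6. ∎

**Lemma 8.** *There are a radius $R_0=\lambda(b/L)^{O(1)}$ and a random variable $Y$ with $\mathbb EY^2\le b^{-O(1)}L/(\lambda m)$ such that the following holds with probability $1-O(\delta)$. The function $\ell$ has a stationary point $q^*$, with logits $z^*$, and:*

1. *on the ball $\|z-z^*\|\le R_0$, we have $\nabla_z^2\ell\succeq(\lambda/2)I$ and $f\ge\alpha/2$;*
2. *$\|q^*-\hat\mu-\Delta\|\le Y+O^*(\eta^2)=O^*(\eta)$.*

*Proof.* We write down an almost stationary point. Let
$$v=(VJ^{-1}-W^{-1})\xi=W^{-1}(WV-J)J^{-1}\xi,\qquad w=\hat W^{-1}\xi+v,\qquad q^\circ=p+w .$$
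Since $\mathbb E\xi\xi^\top=J/m$, Lemma 3 gives $\mathbb E\|v\|^2\le L/(b^2\lambda m)$.

Put $Y=\|v\|+\|(\hat W-W)\Delta\|/b$. By (5.6), $Y$ has the stated second moment, and so $Y=O^*(\eta)$ with probability $1-\delta$. By (5.5),
$$\|q^\circ-\hat\mu-\Delta\|=\|v-\hat W^{-1}(\hat W-W)\Delta\|\le Y.\tag{5.9}$$

By Lemma 6, $\|w-\zeta\|$ is at most a deterministic $R_1=O^*(\eta)$, so Lemma 7(2) applies to $w$. Equation (5.2) gives $(W+H)v=-HW^{-1}\xi$. Substituting in (5.1), we find
$$\nabla_z\ell(q^\circ)=\hat Ww-\xi+Hw+O^*(\eta^2)=(\hat W-W)v+H(\hat W^{-1}-W^{-1})\xi+O^*(\eta^2).$$
The first term on the right has norm $O^*(\eta^2)$. The second equals $H\zeta'+O^*(\eta^2)$ by Lemma 6. The coordinates of $\zeta'$ are orthogonal, so $\mathbb E\|H\zeta'\|^2\le O^*(\eta^4)\|H\|_F^2$. By Lemma 3 and Markov's inequality, $\|\nabla_z\ell(q^\circ)\|=O^*(\eta^2)$ with probability $1-O(\delta)$.

By (5.1), (5.2) and Lemma 7(1), the Hessian at $p+\zeta+u$ differs from $J$ by at most $O^*(\eta)+(L/b)^{O(1)}\|u\|$ in operator norm. For a suitable $R_0=\lambda(b/L)^{O(1)}$, it is thus at least $(\lambda/2)I$ whenever $\|u\|\le R_0$. In the same region, $f\ge\alpha/2$.

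The map from logits to tables is $1/4$-Lipschitz. So this region contains the logit ball of radius $2R_0$ around $q^\circ$. By strong convexity, the minimizer of $\ell$ on that ball is within $O^*(\eta^2)$ of its center, and is therefore stationary. Call it $q^*$. Part 1 follows, and Part 2 follows from (5.9). ∎

To prove Proposition 1, it remains to compute a table $\hat q$ with $\|\hat q-q^*\|\le1/m$, with probability $1-O(\delta)$. Lemma 8(2) then gives (3.1).

## 6 PSGD for Computing the Estimate

We work on the events of Section 5 and use the following standard guarantee [SB14, Chapter 14].

**Fact 2.** *For a convex function on a closed convex set of diameter $D$, with unbiased gradient estimates of norm at most $\rho$, the average of $M$ PSGD iterates with a suitable step size has expected suboptimality at most $D\rho/\sqrt M$.*

### 6.1 Decomposable Networks

Let $\psi(x)$ list the monomials $\prod_{i\in C}x_i$ over the nonempty cliques $C$ of $G$, with directions ignored. A clique with largest element $i$ consists of $i$ and an arbitrary subset of $\mathrm{pa}(i)$, so there are $K$ of them.

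Expanding $\log\mathcal D_q$ shows that $\mathcal D_q(x)\propto e^{\langle\theta,\psi(x)\rangle}$ for a unique $\theta\in\mathbb R^K$. Conversely, for any $\theta$, the conditional law of $x_d$ depends only on its parents. Summing out $x_d$ adds a function of the clique $\mathrm{pa}(d)$ to the exponent, and so leaves a model of the same form on $[d-1]$. Thus $q\leftrightarrow\theta$ is a diffeomorphism between $(0,1)^K$ and $\mathbb R^K$, computable in $\mathrm{poly}(K)$ time in both directions.

In the coordinates $\theta$, both $\ell_0$ and $\ell$ are log-partition functions plus affine terms, and hence are convex. So the stationary point $q^*$ minimizes $\ell$ globally.

**Lemma 9.** *The convex set $\mathcal C=\{\theta:\ell_0\le L\}$ contains $q^*$ and has diameter $\mathrm{poly}(K,L/b)$. On $\mathcal C$, we have $f\ge(\alpha/e)^2$.*

*Proof.* We have $\ell(q^*)\le\ell(\hat\mu)=\log f(\hat\mu)\le0$ and $f(q^*)\ge\alpha/2\ge e^{-L}$. Hence $\ell_0(q^*)\le L$ and $\ell(q^*)\ge-L$. On $\mathcal C$, it follows that $\log f=\ell-\ell_0\ge-2L$.

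Since $\hat\pi_k\ge b$ and $\hat\mu_k\in[b/2,1-b/2]$, the bound $\ell_0\le L$ forces $|\log q_k|$ and $|\log(1-q_k)|$ to be $O(L/b^2)$. Each coordinate of $\theta$ is a signed sum of at most $2K$ of these logarithms. ∎

*Proof of Proposition 1 for decomposable graphs.* Run PSGD on $\mathcal C$. Projection onto $\mathcal C$ is an explicit convex program that does not involve $S$. An unbiased gradient is $\psi(y)-\bar\psi$ with $y\sim\mathcal D_{q,S}$, and its norm is at most $\sqrt K$. By Lemma 9, rejection sampling produces $y$ in $O(1/\alpha^2)$ expected trials. No further truncated samples are used.

By Fact 2 and Markov's inequality, in polynomial time and with probability $1-O(\delta)$ we find $\hat q$ with $\ell(\hat q)\le\ell(q^*)+\lambda/(8m^2)$.

This sublevel set is convex in $\theta$, and hence connected. It contains $q^*$. By Lemma 8(1), it misses the sphere $\|z-z^*\|=1/m$, on which $\ell\ge\ell(q^*)+\lambda/(4m^2)$. So it lies inside that sphere, and $\|\hat q-q^*\|\le1/m$. ∎

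### 6.2 Arbitrary Networks

Now $\ell$ need not be convex, so we search for a starting point near $q^*$. In this subsection, hidden constants may depend on $b$. We write $\eta'$ for any quantity of size $e^{O(L)}O^*(\eta)$. The sample size in Proposition 1 lets us make $\eta'$ smaller than any fixed power of $\alpha\lambda/2$.

Let $R=1+\sqrt{L/b}$ and
$$\mathcal K=\big\{q\in[b/2,1-b/2]^K:\ \|q-\hat\mu\|\le R,\ f(q)\ge\alpha/4\big\}.$$
By Lemmas 1, 6 and 8, we have $\|q^*-p\|_\infty=O^*(\eta)$, $\|q^*-\hat\mu\|\le R-1/2$ and $f(q^*)\ge\alpha/2$. In particular, $q^*\in\mathcal K$.

**Lemma 10.** *With probability $1-O(\delta)$, every $q\in\mathcal K$ satisfies*
$$\ell(q)-\ell(q^*)\ge\lambda\min\{1,\|q-q^*\|^2\}-\eta'.$$

*Proof.* Let $\ell_Q(q)=\sum_k\pi_k\,\mathrm{kl}(\mu_k,q_k)+\log f(q)$, so that $\ell_Q(q)-\ell_Q(p)=D_{KL}(Q\|\mathcal D_{q,S})$. For $q\in\mathcal K$, put $\tilde q=q-(\hat\mu-\mu)$, which lies in $[b/4,1-b/4]^K$. We claim that
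$$|\ell(q)-\ell_Q(\tilde q)|\le\eta'.\tag{6.1}$$

For the sums over $k$, use the identity
$$\mathrm{kl}(a,a+h)=h^2\int_0^1\frac{y\,dy}{(a+yh)(1-a-yh)}.$$
In our range, the integral is bounded and Lipschitz in $a$. Since $q-\hat\mu=\tilde q-\mu$, the two sums differ by
$$O(R^2)\big(\|\hat\mu-\mu\|_\infty+\|\hat\pi-\pi\|_\infty\big)=O^*(\eta).$$

For the mass, write $q=p+\zeta+u$. By Lemma 6, $\|p+u-\tilde q\|=O^*(\eta)$ and $\|u\|\le2R$. Apply Lemma 5(3) to $f(p+\cdot)$ with $\rho^2=b/8$ and radius $2R$, and use (5.4). With probability $1-\delta$, this gives $|f(q)-f(p+u)|\le\eta'$ for all $q\in\mathcal K$. The gradient bound in (5.4) then gives $|f(q)-f(\tilde q)|\le\eta'$. Hence $f(\tilde q)\ge\alpha/8$, and (6.1) follows.

By Lemma 8(2), $\|\tilde q^*-p\|=O^*(\eta)$. The chain rule for the partition $\{S,S^c\}$ gives
$$D_{KL}(Q\|\mathcal D_{\tilde q^*,S})\le D_{KL}(\mathcal D_p\|\mathcal D_{\tilde q^*})/\alpha\le\eta'.$$
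Thus $\ell(q)-\ell(q^*)\ge D_{KL}(Q\|\mathcal D_{\tilde q,S})-\eta'$. Apply Assumption 4, and note that $\|\tilde q-p\|\ge\|q-q^*\|-O^*(\eta)$. ∎

Although $\mathcal K$ is $K$-dimensional, the search can be confined to a number of dimensions that does not depend on $K$.

**Lemma 11.** *Let $\beta\in(0,1/2)$. In time $\mathrm{poly}(K,1/\delta)\exp(\mathrm{poly}(1/(\alpha\beta)))$, we can compute a list that, with probability $1-\delta$, contains a table within distance $O(\beta)$ of $q^*$.*

*Proof.* Let $\gamma^*=\nabla f(q^*)/f(q^*)$. By (5.4), $\|\gamma^*\|=O(1/\alpha)$. Stationarity of $q^*$ says that
$$\hat\pi_k\Big(\frac{\hat\mu_k}{q_k^*}-\frac{1-\hat\mu_k}{1-q_k^*}\Big)=\gamma_k^*\qquad\text{for all }k.$$
As a function of $q_k^*$, the left side is a decreasing bijection from $(0,1)$ to $\mathbb R$, with slope at most $-b$. So $q^*$ is a computable $(1/b)$-Lipschitz function of $\gamma^*$, and it suffices to list candidates for $\gamma^*$.

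Let $\rho=b/4$, let $\sigma$ be uniform in $\{\pm1\}^K$, and put
$$M=\mathbb E_\sigma\big[\nabla f(\hat\mu+\rho\sigma)\,\nabla f(\hat\mu+\rho\sigma)^\top\big].$$
By (5.4), $\mathrm{tr}\,M=O(1)$. For a unit vector $y$, the multilinear polynomial $F=\langle y,\nabla f(\hat\mu+\cdot)\rangle$ has $\|F\|_\rho^2=y^\top My$. Lemma 5(1) therefore gives
$$\langle y,\gamma^*\rangle^2\le4\alpha^{-2}e^{R^2/\rho^2}\,y^\top My=e^{O(L)}\,y^\top My.\tag{6.2}$$

Let $\kappa=\beta^2e^{-CL}$ for a large constant $C$. The derivative $\partial_kf$ is the difference between the values of $f$ at $q_k=1$ and at $q_k=0$. So, by simulation and oracle calls, we can compute a symmetric $\hat M$ with $\|\hat M-M\|_{op}\le\kappa$, with probability $1-\delta$ and in time $\mathrm{poly}(K,1/\kappa,1/\delta)$.

Let $\mathcal V$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $2\kappa$. For unit vectors $y$, we have $y^\top My\ge\kappa$ on $\mathcal V$ and $y^\top My\le3\kappa$ on $\mathcal V^\perp$. The first bound gives $\dim\mathcal V=O(1/\kappa)$. The second, with (6.2), puts $\gamma^*$ within distance $\beta$ of $\mathcal V$. A $\beta$-net of the ball of radius $O(1/\alpha)$ in $\mathcal V$ gives the list. ∎

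*Proof of Proposition 1 for arbitrary graphs.* Take $\beta=c\,\alpha\lambda R_0^2$ for a small constant $c$, and take $m$ large enough that $\eta'\le\beta$. Note that $\beta$ does not depend on $\delta$.

Compute the list of Lemma 11, and discard the tables that violate the first two constraints of $\mathcal K$. Estimate $f$ at each remaining table within $\alpha\beta$, with total failure probability $\delta$. Discard the tables whose estimate is below $\alpha/3$.

All survivors lie in $\mathcal K$, and we know their values of $\ell$ within $O(\beta)$. By (5.4), the table close to $q^*$ survives. Its value is at most $\ell(q^*)+O(\beta/\alpha)$, because $\|\nabla_q\ell\|=O(R+1/\alpha)=O(1/\alpha)$ near $q^*$.

Choose the survivor $q$ with the least estimated value. Lemma 10 gives $\lambda\min\{1,\|q-q^*\|^2\}=O(\beta/\alpha)$. For small $c$, the logits of $q$ are therefore within $R_0/2$ of $z^*$.

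The logit ball of radius $R_0/2$ around $q$ contains $z^*$ and lies in the ball of Lemma 8(1). Run PSGD on it, with the unbiased gradients $\hat W(q'-\hat\mu)+s(y;q')$, where $q'$ is the current table and $y\sim\mathcal D_{q',S}$. These have norm at most $2\sqrt K$, and each takes at most $2/\alpha$ expected trials. Fact 2, strong convexity and Markov's inequality give $\|\hat q-q^*\|\le1/m$ in polynomial time, with probability $1-O(\delta)$. ∎

This completes the proofs of Theorems 1 and 2. We do not know whether the factor $L$ can be removed from the leading term, whether the sampler can be made exact, or whether arbitrary graphs admit time polynomial in $1/\alpha$ and $1/\lambda$.
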